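# One Envelope for All Layers: A Short Proof of the Chain-of-Thought Prefix Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A small change to one input representation can redirect the chain of thought (CoT) of a language model. Anonymous (2026) certifies how many greedy tokens survive every such change. The certificate rests on a propagation bound: after $\ell$ layers of diffuse causal attention, the influence of position $i$ on position $j$ is $O\big((1+\log\frac{j-1}{i})^{\ell-1}/(j-1)\big)$. Existing proofs of this rate differentiate the softmax and integrate a new power of the logarithm at each layer. We give a proof that does neither. One vector, the *envelope*, dominates the errors at all layers up to a scalar, and checking this takes a single harmonic sum. The only analytic fact behind the propagation bound is $e^x\ge1+x$. We obtain the full certificate, with its dependence on position, magnitude, and prefix length.

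## 1 Introduction

CoT generation is autoregressive, so one changed token alters the context of every later decision. A natural robustness requirement is therefore that a perturbation leave an initial segment of the output exactly as it was. Anonymous (2026) proves such a guarantee by bounding the drift of the logits and comparing it with the clean decision margins.

The comparison with margins is immediate, and the work lies in bounding the drift. The original argument uses three auxiliary lemmas, a computation for the first layer, and an induction whose error profile changes shape with depth. This suggests the following question.

**Research question.** *Can the position-dependent certificate be proved without following the shape of the error from layer to layer?*

It can. We give a new proof of the following theorem.

**Theorem 1.1** (Informal prefix certificate; Anonymous, 2026; formalized in Section 3.3)**.** *Take an $L$-layer causal Transformer satisfying the conditions of Section 3.2, an input of length $n$, and clean greedy margins $m_t$. There is a model-dependent $c>0$ such that no perturbation of norm at most $\varepsilon$ at a position $i<n$ changes the first $K$ generated tokens, provided*

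$$\varepsilon<c\min_{0\le t<K}\frac{m_t\,(n+t-1)}{\left[1+\log\frac{n+t-1}{i}\right]^{L-1}}.$$

The idea is to fix the target position $j$ first, so that $R=1+\log\frac{j-1}{i}$ is just a number. On positions $i,\dots,j$, consider

$$\mathbf v=\Big(R,\ \tfrac1i,\ \tfrac1{i+1},\ \dots,\ \tfrac1{j-1}\Big).$$

Its entries sum to at most $2R$, so averaging over earlier positions maps it below $2R\,\mathbf v$. Each layer therefore costs a factor $O(R)$. The initial error lies below $(\varepsilon/R)\mathbf v$, so $\ell$ layers give the power $R^{\ell-1}$.

Our contributions are:

- We prove the propagation bound with one envelope, which handles the source position, the first layer, and the deeper layers together.
- We derive the one-layer estimate without a Jacobian. Diffuse attention is needed only in the two runs being compared.
- We deduce the full certificate, including its versions for several perturbed positions and for attention that includes the current position.

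## 2 Related Work

**Propagation bounds.** Hahn (2020) proves an $O(1/n)$ influence bound for unmasked soft attention, by an induction that allows error $O(1)$ at the changed position and $O(1/n)$ elsewhere. Our envelope is a causal counterpart of that profile. Pasten et al. (2025) explain why Hahn's argument does not carry over verbatim under a causal mask, and prove a continuity theorem for that setting. Barbero et al. (2024) bound sensitivity by sums over causal paths. Chowdhury (2026) obtains logarithmic influence kernels from powers of the Cesàro matrix in a linear model.

The closest proofs are those of Anonymous (2026) and Xiang (2026). Xiang bounds the effect of changing a length-$P$ prompt after $t$ shared tokens by $O(P(L+\log t)^{L-1}/t)$, without dependence on the location or magnitude of the change. Both papers reduce a layer to a scalar recurrence by separating changes in values from changes in weights. We use the same reduction and prove it in full. Our contribution is the way the recurrence is solved.

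**Standard tools.** Controlling a nonnegative matrix by a vector with $T\mathbf v\le\lambda\mathbf v$ is the classical device of Collatz (1942) and Wielandt (1950). Comparing Gibbs distributions directly through their normalizing constants is familiar from the stability theory of Bayesian posteriors (Sprungk, 2020), and we claim no novelty for the softmax inequality itself. The passage from sensitivity to unchanged decisions is the Lipschitz–margin argument (Tsuzuku et al., 2018), applied to prefixes as in Anonymous (2026).

## 3 Robustness Guarantees from a Single Envelope

This section states the results, numbered to match Anonymous (2026). Appendix A proves them from the assumptions alone.

### 3.1 Notation and Problem Setup

**Greedy generation.** The input has $n\ge2$ tokens. At step $t\ge0$, the model computes logits $\mathbf z_t$ from position $n+t$ and emits $r_t=\arg\max_y\mathbf z_t(y)$, with a fixed rule for ties. Termination counts as a token. We consider the steps $0\le t<K_{\max}$ of a fixed horizon within the clean trajectory.

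**Local perturbations.** Write $\mathbf h_w^{(\ell)}\in\mathbb R^d$ for the state at position $w$ after $\ell$ layers. Fix $1\le i<n$ and $\varepsilon\ge0$. An *admissible perturbation* adds a vector $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_2\le\varepsilon$ to $\mathbf h_i^{(0)}$ for the whole generation. Tildes mark the perturbed run.

**Prefix robustness.** The first divergence is $\tau(\boldsymbol\delta)=\inf\{t:\tilde r_t\ne r_t\}$, with $\inf\varnothing=\infty$. We call $t$ a *common-prefix step* if $t\le\tau(\boldsymbol\delta)$. At such a step, set

$$e_w^{(\ell)}=\big\|\tilde{\mathbf h}_w^{(\ell)}-\mathbf h_w^{(\ell)}\big\|_2,\qquad 1\le w\le n+t.$$

Both runs have read the same tokens, so $e_i^{(0)}=\|\boldsymbol\delta\|_2$ and $e_w^{(0)}=0$ for $w\ne i$.

### 3.2 Propagation of Local Perturbations

**Propagation conditions.** We assume Lipschitz layer updates (A1), bounded states and value maps (A2), Lipschitz attention scores (A3), and diffuse attention (A4). Appendix A.1 gives the precise statements. For $j\ge i+1$, let $R_i(j)=1+\log\frac{j-1}{i}\ge1$.

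**Theorem 3.1** (Local perturbation propagation)**.** *Under A1–A4, for each $1\le\ell\le L$ there is $C_\ell>0$, depending only on $\ell$ and the constants in the assumptions, such that*

$$\boxed{e_j^{(\ell)}\le C_\ell\,\|\boldsymbol\delta\|_2\,\frac{R_i(j)^{\ell-1}}{j-1}}\tag{1}$$

*for every admissible $\boldsymbol\delta$, every common-prefix step $t$, and all $i<j\le n+t$.*

The logits are $\mathbf z_t=\mathbf W_{\rm out}\,g(\mathbf h^{(L)}_{n+t})+\mathbf b_{\rm out}$, where $g$ is assumed $L_g$-Lipschitz from now on. Let $C_{\rm out}=L_g\max_y\|(\mathbf W_{\rm out})_{y,:}\|_2$. We take $C_{\rm out}>0$, since otherwise the logits are constant. For real $t\ge0$, define

$$A_i(t)=C_{\rm out}C_L\,\frac{R_i(n+t)^{L-1}}{n+t-1}.$$

**Corollary 3.2** (Logit drift)**.** *Under A1–A4, at every common-prefix step,*

$$\|\tilde{\mathbf z}_t-\mathbf z_t\|_\infty\le A_i(t)\|\boldsymbol\delta\|_2\le A_i(t)\,\varepsilon.$$

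### 3.3 Prefix Stability Certificates

Let $m_t=\mathbf z_t(r_t)-\max_{y\ne r_t}\mathbf z_t(y)$ be the clean margin. With extrema taken over integer steps, put

$$\mu_K=\min_{0\le t<K}m_t,\qquad \bar A_i(K)=\max_{0\le t<K}A_i(t).$$

**Certified prefix length.** Let $K_i^{\rm cert}(\varepsilon)$ be the largest $K\in\{0,\dots,K_{\max}\}$ such that

$$2\varepsilon A_i(t)<m_t\qquad\text{for all integers }0\le t<K.\tag{2}$$

This is the condition of Theorem 1.1, with $c=1/(2C_{\rm out}C_L)$.

**Theorem 3.3** (Certified prefix length)**.** *Under A1–A4, every admissible perturbation satisfies $\tau(\boldsymbol\delta)\ge K_i^{\rm cert}(\varepsilon)$. If $L\ge2$ and $\varepsilon>0$, then, writing $\mu=\mu_{K_{\max}}$,*

$$\boxed{K_i^{\rm cert}(\varepsilon)\ge\begin{cases}K_{\max},&2\varepsilon\bar A_i(K_{\max})<\mu,\\[2pt] \lceil t_i^\dagger\rceil,&2\varepsilon A_i(0)<\mu\le2\varepsilon\bar A_i(K_{\max}),\\[2pt] 0,&\text{otherwise.}\end{cases}}\tag{3}$$

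*In the middle case, $t_i^\dagger$ is the least real $t\ge0$ with $2\varepsilon A_i(t)=\mu$. It exists and lies on the increasing branch of $A_i$.*

**Certified radius and positions.** Condition (2) can also be solved for $\varepsilon$ or for $i$.

**Proposition 3.1** (Certified radius)**.** *Assume A1–A4 and let $1\le K\le K_{\max}$. Every admissible perturbation preserves the first $K$ tokens if $\varepsilon<\rho_i^{\rm cert}(K)$, where*

$$\rho_i^{\rm cert}(K)=\min_{0\le t<K}\frac{m_t}{2A_i(t)}\ \ge\ \frac{\mu_K}{2\bar A_i(K)}.$$

**Proposition 3.2** (Certified positions)**.** *For $L\ge2$ and $\varepsilon>0$, the inequality $\varepsilon<\rho_i^{\rm cert}(K)$ holds whenever*

$$i>\max_{0\le t<K}\ (n+t-1)\exp\left[1-\left(\frac{\mu_K(n+t-1)}{2C_{\rm out}C_L\varepsilon}\right)^{1/(L-1)}\right].\tag{4}$$

**Remark 1.** *The argument also covers attention that includes the current position, and simultaneous perturbations at several positions (Appendix A.5).*

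## 4 Comparison of Proofs

Table 1 shows which steps the new proof removes. The margin argument was already short, and we keep it.

Table 1: **Ingredients of the propagation proofs.** Xiang (2026) proves a related bound that does not track the source position.

| Step | Anonymous (2026) | Xiang (2026) | This paper |
|---|---|---|---|
| Softmax change | Jacobian integrated along a segment | Derivative along a segment | $e^x\ge1+x$ |
| Source of the error | Separate induction | Separate prompt term | One entry of $\mathbf v$ |
| First layer | Separate computation | Base case | Like every other layer |
| Error profile | Changes at each layer | Changes at each layer | Fixed |
| Summation | Integral comparison for each power of $\log$ | Monotonicity, then integral comparison for each power of $\log$ | One harmonic sum |

**Constants.** The original theorem, like Theorem 3.1, asserts that some $C_\ell$ exists. The appendix of Anonymous (2026) also gives an explicit choice, and the constant produced by the envelope can be larger than that choice. Appendix B, which is not needed for Section 3, shows that our one-layer estimate also yields a constant that is never larger. The original numerical certificates are therefore recovered as well.

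## 5 Conclusion

The prefix certificate follows from a one-layer estimate, the inequality $T\mathbf v\le2R\,\mathbf v$ for causal averaging, and a comparison with the margin at the first divergence. The proof also explains the exponent $L-1$. Each layer costs one harmonic sum, and one such factor is saved because the error starts at a single position.

## A Proofs of the Robustness Guarantees

### A.1 Model and Uniform Assumptions

Each layer has $H$ heads. In layer $\ell$, a head with value matrix $\mathbf V$ and scores $s_{w,u}$ computes, at position $w\ge2$,

$$\alpha_{w,u}=\frac{\exp s_{w,u}}{\sum_{u'<w}\exp s_{w,u'}},\qquad \mathbf o_w=\sum_{u<w}\alpha_{w,u}\mathbf V\mathbf h_u^{(\ell-1)}.$$

At the first position, $\mathbf o_1=\mathbf 0$. The new state is $\mathbf h_w^{(\ell)}=f_\ell(\mathbf h_w^{(\ell-1)},\mathbf o_{w,1},\dots,\mathbf o_{w,H})$.

The following conditions hold with common constants for all heads, positions, admissible perturbations, and common-prefix steps in the horizon.

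- **A1.** $\|f_\ell(\mathbf h,\mathbf o_1,\dots,\mathbf o_H)-f_\ell(\mathbf h',\mathbf o'_1,\dots,\mathbf o'_H)\|_2\le L_\ell\big(\|\mathbf h-\mathbf h'\|_2+\sum_{k=1}^H\|\mathbf o_k-\mathbf o'_k\|_2\big)$.
- **A2.** All states in both runs have norm at most $M$, and all value matrices have operator norm at most $B_V$.
- **A3.** In layer $\ell$, $|\tilde s_{w,u}-s_{w,u}|\le L_s\big(e_w^{(\ell-1)}+e_u^{(\ell-1)}\big)$.
- **A4.** In every layer, $\alpha_{w,u}$ and $\tilde\alpha_{w,u}$ are at most $c_\alpha/(w-1)$.

All constants are positive, and $c_\alpha\ge1$. Conditions A1–A3 are those of Anonymous (2026). That paper imposes A4 along the whole segment between the two score vectors, while we use only its endpoints.

### A.2 Auxiliary Bound

Let $T$ be the causal averaging matrix: $(T\mathbf x)_1=0$ and $(T\mathbf x)_w=\frac1{w-1}\sum_{u<w}x_u$ for $w\ge2$. Inequalities between vectors are entrywise, and $T$ preserves them.

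**Lemma A.1** (One layer)**.** *At every common-prefix step,*

$$\mathbf e^{(\ell)}\le a_\ell\,\mathbf e^{(\ell-1)}+b_\ell\,T\mathbf e^{(\ell-1)},\tag{5}$$

*where $a_\ell=L_\ell(1+2HB_VML_s)$ and $b_\ell=L_\ell Hc_\alpha B_V(1+2ML_s)$.*

*Proof.* At $w=1$, use A1. For $w\ge2$, write $\mathbf e=\mathbf e^{(\ell-1)}$. By A1, it suffices to show for each head that

$$\|\tilde{\mathbf o}_w-\mathbf o_w\|_2\le2B_VML_s\,e_w+c_\alpha B_V(1+2ML_s)(T\mathbf e)_w.\tag{6}$$

Drop the index $w$ from scores and weights. Both (6) and the assumptions are symmetric in the two runs, so we may suppose $\sum_u\exp\tilde s_u\le\sum_u\exp s_u$. Then

$$\tilde\alpha_u\ge\alpha_u\exp(\tilde s_u-s_u)\ge\alpha_u-\alpha_u|\tilde s_u-s_u|.$$

Both weight vectors sum to one, so by A3,

$$\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_1=2\sum_u(\alpha_u-\tilde\alpha_u)_+\le2L_s\Big(e_w+\sum_u\alpha_ue_u\Big).$$

Next, $\tilde{\mathbf o}_w-\mathbf o_w=\sum_u\alpha_u\mathbf V(\tilde{\mathbf h}_u-\mathbf h_u)+\sum_u(\tilde\alpha_u-\alpha_u)\mathbf V\tilde{\mathbf h}_u$, so by A2,

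$$\|\tilde{\mathbf o}_w-\mathbf o_w\|_2\le B_V\sum_u\alpha_ue_u+B_VM\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_1.$$

Finally, A4 gives $\sum_u\alpha_ue_u\le c_\alpha(T\mathbf e)_w$, and (6) follows. □

### A.3 Hidden-State Propagation

*Proof of Theorem 3.1.* Fix $j>i$, put $R=R_i(j)$, and restrict all vectors to positions $w\le j$. Define the envelope

$$v_w=\begin{cases}0,&w<i,\\ R,&w=i,\\ 1/(w-1),&i<w\le j.\end{cases}$$

Since $\frac1k\le\log\frac k{k-1}$ for $k\ge2$, we have $\sum_{k=i}^{j-1}\frac1k\le R$, so the entries of $\mathbf v$ sum to at most $2R$. Thus $(T\mathbf v)_w\le2R/(w-1)$ for $w>i$, while $(T\mathbf v)_w=0$ for $w\le i$. That is,

$$\boxed{T\mathbf v\le2R\,\mathbf v.}\tag{7}$$

By (5) and (7), $\mathbf e^{(k-1)}\le\lambda\mathbf v$ implies $\mathbf e^{(k)}\le(a_k+2Rb_k)\lambda\mathbf v$. Starting from $\mathbf e^{(0)}\le(\|\boldsymbol\delta\|_2/R)\,\mathbf v$, we obtain

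$$\mathbf e^{(\ell)}\le\frac{\|\boldsymbol\delta\|_2}{R}\prod_{k=1}^{\ell}(a_k+2Rb_k)\;\mathbf v.$$

Since $R\ge1$, entry $j$ of this inequality gives (1) with $C_\ell=\prod_{k=1}^\ell(a_k+2b_k)$. □

### A.4 From Propagation to Exact Prefixes

*Proof of Corollary 3.2.* By Cauchy–Schwarz and the Lipschitz bound on $g$, each logit moves by at most $C_{\rm out}e_{n+t}^{(L)}$. Apply (1) with $j=n+t>i$. □

*Proof of Theorem 3.3.* Suppose $t=\tau(\boldsymbol\delta)<K_i^{\rm cert}(\varepsilon)$. Then $t$ is a common-prefix step, so Corollary 3.2 and (2) give

$$\tilde{\mathbf z}_t(r_t)-\tilde{\mathbf z}_t(y)\ge m_t-2\varepsilon A_i(t)>0\qquad\text{for all }y\ne r_t.$$

Hence $\tilde r_t=r_t$, a contradiction.

The first case of (3) holds because $\mu\le m_t$, and the last is trivial. In the middle case, continuity gives a least crossing $t_i^\dagger\in(0,K_{\max}-1]$, with $2\varepsilon A_i(t)<\mu$ on $[0,t_i^\dagger)$. This interval contains the integers $0,\dots,\lceil t_i^\dagger\rceil-1$, so (2) holds for $K=\lceil t_i^\dagger\rceil$.

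To locate the crossing, put $x=R_i(n+t)$, which increases with $t$. Then $A_i(t)$ is a constant multiple of $x^{L-1}e^{-x}$, which rises up to $x=L-1$ and falls afterward. Since $A_i(t_i^\dagger)$ exceeds all earlier values, $t_i^\dagger$ is not past the peak. □

*Proof of Propositions 3.1 and 3.2.* The inequality $\varepsilon<\rho_i^{\rm cert}(K)$ is exactly (2). The lower bound on the radius follows from $m_t\ge\mu_K$ and $A_i(t)\le\bar A_i(K)$. Condition (4) is the system $2\varepsilon A_i(t)<\mu_K$, $0\le t<K$, solved for $i$, and this system implies (2). □

This completes the proof of all results in Section 3 other than Remark 1.

### A.5 Extensions

**Attention including the current position.** Suppose the heads attend to all $u\le w$, with A3 holding for these pairs and with weights at most $c_\alpha/w$. In Lemma A.1, only the last estimate changes. For every $w\ge1$, it becomes $\sum_{u\le w}\alpha_ue_u\le c_\alpha\big(e_w+(T\mathbf e)_w\big)$. Thus (5) and all its consequences hold with $a_\ell+b_\ell$ in place of $a_\ell$.

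**Simultaneous perturbations.** Perturb each position $i$ in a nonempty set $S\subseteq\{1,\dots,n-1\}$ by $\boldsymbol\delta_i$, with $\|\boldsymbol\delta_i\|_2\le\varepsilon_i$. Assume A1–A4 for these joint perturbations. Lemma A.1 does not use the support of $\mathbf e^{(0)}$, so

$$\mathbf e^{(\ell)}\le\prod_{k=1}^\ell(a_kI+b_kT)\,\mathbf e^{(0)}.\tag{8}$$

The right side is linear in $\mathbf e^{(0)}$. Bounding each source by its own envelope gives, for $j>\max S$,

$$e_j^{(\ell)}\le\frac{C_\ell}{j-1}\sum_{i\in S}R_i(j)^{\ell-1}\|\boldsymbol\delta_i\|_2.$$

As in Appendix A.4, the first $K$ tokens are then preserved if $2\sum_{i\in S}\varepsilon_iA_i(t)<m_t$ for all $0\le t<K$.

## B Sharper Numerical Constants

This appendix concerns only the numerical value of $C_\ell$. It expands (8) over causal paths, in the manner of Barbero et al. (2024) and Chowdhury (2026).

The explicit constants of Anonymous (2026) are $\hat C_1=b_1$ and

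$$\hat C_\ell=\Big(\hat a_\ell+\frac{2b_\ell}{\ell-1}\Big)\hat C_{\ell-1}+b_\ell\prod_{p<\ell}\hat a_p,\qquad \hat a_p=L_p(1+2Hc_\alpha B_VML_s)\ge a_p.$$

**Proposition B.1** (Explicit constant)**.** *Write $\prod_{p=1}^\ell(a_p+b_px)=\sum_k\gamma_kx^k$. Then (1) holds with*

$$C_\ell^*=\max_{1\le k\le\ell}\ 2^{k-1}\frac{(\ell-k)!}{(\ell-1)!}\,\gamma_k,$$

*and $C_\ell^*\le\hat C_\ell$.*

*Proof.* Let $R=R_i(j)$. Since $\frac1q\le2\log\frac{q+1}q$ for $q\ge1$, we have $\sum_{q=i}^{j-2}\frac1q\le2(R-1)$. Hence, for $k\ge1$,

$$(j-1)(T^k)_{ji}=\sum_{i<w_1<\dots<w_{k-1}<j}\ \prod_{p=1}^{k-1}\frac1{w_p-1}\le\frac{\big(2(R-1)\big)^{k-1}}{(k-1)!}.$$

Also $(T^0)_{ji}=0$. Substituting into (8) gives

$$(j-1)\,e_j^{(\ell)}\le C_\ell^*\|\boldsymbol\delta\|_2\sum_{k=1}^\ell\binom{\ell-1}{k-1}(R-1)^{k-1}=C_\ell^*\|\boldsymbol\delta\|_2R^{\ell-1}.$$

For the comparison, unroll the recursion:

$$\hat C_\ell=\sum_{\varnothing\ne J\subseteq\{1,\dots,\ell\}}\ \prod_{p\notin J}\hat a_p\prod_{p\in J}b_p\prod_{p\in J\setminus\{\min J\}}\frac2{p-1}.$$

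When $|J|=k$, the denominators are $k-1$ distinct elements of $\{1,\dots,\ell-1\}$, so their product is at most $(\ell-1)!/(\ell-k)!$. The terms with $|J|=k$ alone therefore sum to at least $2^{k-1}\gamma_k(\ell-k)!/(\ell-1)!$. This holds for every $k$, so $\hat C_\ell\ge C_\ell^*$. □

Appendix A.4 uses $C_L$ only through (1). The certificates of Section 3.3 therefore also hold with $C_L^*$, and with the original constant $\hat C_L$.
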